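\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\sT}{{\sf T}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\bs}{\beta^\star}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp Prediction Rates for Doubly-Sparse Regularization\\ with Rare Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jalali, Javanmard and Fazel proposed least-squares with the doubly-sparse norm for regression with rare features. Their prediction bound is limited by the largest column of the design, and it deteriorates when columns are correlated. We replace it with an explicit bound that uses all the column norms, holds under arbitrary correlations, and allows regularization parameters below the dual norm of the noise. Matching lower bounds show that the new bound cannot be improved in terms of column norms. We then determine the worst-case minimax prediction risk over the norm ball, up to universal constants, for every sparsity level, number of distinct values, radius, sample size and list of column norms. The same regularizer attains this risk once an explicit set of columns is discarded; without that step it can lose a factor of $\sqrt{\log p}$. We also give a rare-feature design on which doubly-sparse regularization is consistent and Lasso is inconsistent for every regularization parameter.
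\end{abstract}

\tableofcontents

\section{Introduction}
In text and biological data, most features are nonzero in only a small fraction of the samples. Their coefficients are hard to estimate individually, but many rare features with a common coefficient can have a large joint effect. This suggests a prior under which the model has at most $k$ nonzero entries and at most $d$ distinct magnitudes. The associated {\em doubly-sparse norm} $\norm{\cdot}_{k\square d}$ was introduced in \cite{JF13}. Jalali, Javanmard and Fazel \cite{JJF19} analyzed the estimator
\begin{align}\label{eq:est}
\hb\in\operatorname*{argmin}_{\beta\in\R^p}~\frac1{2n}\norm{y-X\beta}_2^2+\lambda\norm{\beta}_{k\square d},
\end{align}
where $y=X\bs+\epsilon$, the design $X\in\R^{n\times p}$ is fixed, and $\epsilon\sim N(0,\Sigma)$. This family contains Lasso ($k=d=1$) and regularization with the $k$-support norm of \cite{AFS12} ($d=k$).

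Their main guarantee \cite[Theorem 8.1]{JJF19} is that $\frac1n\norm{X(\hb-\bs)}_2^2\le3\lambda\norm{\bs}_{k\square d}$ with probability at least $1-2p_0$, provided that $\lambda$ is at least
\begin{align}\label{eq:phi}
\phi=\frac1{\sqrt n}\Bigl(d\phi_0+c_{\rm HW}\min(d\phi_0,\phi_1)\Bigl[k\log\frac{2epd}{k}+\log\frac1{p_0}\Bigr]\Bigr)^{1/2}.
\end{align}
Here $c_{\rm HW}>2$ is a numerical constant, and
\[
\phi_0=\max_{|J|\le k-d+1}\frac{\norm{\Sigma^{1/2}X_J\mathbf 1}_2^2}{n|J|},\qquad
\phi_1=\max_{|J|\le k}\frac{\norm{\Sigma^{1/2}X_J}_{\rm op}^2}{n}.
\]
A single frequent feature makes $\phi_0$ and $\phi_1$ large, however rare the other features are. Correlations can inflate them by a further factor of $k$. The theorem does not cover smaller values of $\lambda$, and it has no accompanying lower bound.

Sharp rates without assumptions on correlations are known for the $\ell_1$ ball with normalized columns \cite{T03,RT11,B19}. For general norms, the available results leave a Gaussian width or an entropy to be evaluated; see Section~\ref{sec:existing}. This paper gives explicit sharp rates for all $k$ and $d$ and for arbitrary column norms.

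\subsection{Summary of Technical Contributions}
Our results use two explicit functions of the column norms, $W(r)$ and $V(r)$, given in Definition~\ref{def:W}. The noise level is denoted by $\sigma$.
\begin{enumerate}
\item We lower the threshold \eqref{eq:phi} to order $\sigma W(1)/\sqrt n$, plus a deviation term. More generally, $\lambda$ may be of order $\sigma W(r)/\sqrt n$ at an additive cost of order $\sigma^2r/n$, for any integer $r\ge1$ (Theorem~\ref{thm:main}). Both the threshold and the cost are sharp (Theorem~\ref{thm:converse}).
\item We show that the minimax risk over $\norm{\bs}_{k\square d}\le R$, for the hardest design with given column norms, is of order
\[
\max_{1\le r\le n}\ \min\Bigl\{\frac{\sigma^2r}{n},\ \frac{R^2V(r)^2}{r}\Bigr\}.
\]
No restriction on the parameters is needed. A screened version of \eqref{eq:est} attains this rate, up to an additive $\sigma^2/n$, without knowledge of $R$ (Theorem~\ref{thm:minimax}).
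\item We evaluate these quantities in Section~\ref{sec:examples}. When the feature frequencies follow Zipf's law, the factor $k\log(2epd/k)$ in \eqref{eq:phi} is replaced by a constant for $d=1$, by $\log\log k$ for $d=2$, and by $\log k$ for $d=k$. We also compare with Lasso through lower bounds on its risk.
\end{enumerate}
The appendices contain the proofs of the lemmas.

\paragraph{Notations.}
We write $[p]=\{1,\ldots,p\}$ and use $\wedge$, $\vee$ for minimum and maximum. The column $j$ of $X$ is $X_j$. For a vector $u$, let $\bar u_1\ge\bar u_2\ge\cdots$ be its sorted absolute values, and let $\norm{u}_{(s)}=(\sum_{i\le s}\bar u_i^2)^{1/2}$. The vector $u_J$ agrees with $u$ on $J$ and vanishes elsewhere. Finite sequences are extended by zeros. From now on, $\norm{\cdot}$ means $\norm{\cdot}_{k\square d}$, with unit ball $\Bc$ and dual norm $\norm{\cdot}^\star$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive universal constants.

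\section{Motivation: Measuring the Rarity of Features}
Throughout, $\epsilon\sim N(0,\Sigma)$ with $\norm{\Sigma}_{\rm op}\le\sigma^2$ and $\sigma>0$. After reordering the columns, we assume that
\begin{align}\label{eq:profile}
\norm{\Sigma^{1/2}X_j}_2\le\sigma\sqrt n\,a_j\quad(j\in[p]),\qquad a_1\ge\cdots\ge a_p\ge0,
\end{align}
and call $a$ the {\em profile} of the design. For a binary feature, $a_j^2$ can be taken to be the fraction of samples in which it occurs. Rescaling the columns would destroy equalities between coefficients. Unequal column norms are therefore an intrinsic part of the aggregation problem.

\subsection{The Prior and the Regularization}
Fix $1\le d\le k\le p$. As in \cite{JJF19}, let
\[
\Sc_{k,d}=\bigl\{\beta\in\R^p:\ \bar\beta_{k+1}=0,\ |\{\bar\beta_1,\ldots,\bar\beta_k\}|\le d\bigr\}.
\]
The ball $\Bc$ is the convex hull of the Euclidean unit vectors in $\Sc_{k,d}$. The norm and its dual are invariant under permutations and sign changes, so they are monotone in the absolute values of the entries. The polytope
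\[
\mathcal P_s=\{\theta:\ \norm{\theta}_\infty\le s^{-1/2},\ \norm{\theta}_1\le s^{1/2}\}
\]
is the convex hull of the $s$-sparse vectors with entries in $\{0,\pm s^{-1/2}\}$. We have $\mathcal P_k\subseteq\Bc$ and $\norm{g}^\star\le\norm{g}_{(k)}$. For $d=1$, $\Bc=\mathcal P_k$ and $\norm{g}^\star=k^{-1/2}\sum_{i\le k}\bar g_i$.

\subsection{Our Approach: The Width of a Profile}
For an integer $r\ge1$, define the flattened profile and its dyadic version by
\[
a^{(r)}_j=a_{j\vee r}\quad(j\in[p]),\qquad
\alpha^{(r)}_m=2^{m/2}a_{2^m\vee r}\quad(0\le m\le\log_2k).
\]
The sorted sequence $\bar\alpha^{(r)}$ is indexed from $1$. For a nonincreasing sequence $u\ge0$, an integer $q\ge1$ and $t\in[1,\infty]$, put
\[
H_{q,t}(u)=\max_{j\ge q}\ u_j\sqrt{t\wedge\log(ej/q)}.
\]

\begin{definition}[Width of a Profile]\label{def:W}
Let
\begin{align}\label{eq:W}
W_t(r)=\norm{a^{(r)}}^\star+\sqrt k\,H_{k\vee r,t}(a)+\mathbf 1\{d\ge2\}\sqrt d\,H_{d\vee r,t}(\bar\alpha^{(r)}),
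\end{align}
and set $W(r)=W_\infty(r)$ and $V(r)=W_r(r)$.
\end{definition}

The three terms account for choosing the signs of the coefficients, their support, and the sizes of the groups of equal magnitude. The first term is computed by one-dimensional K-means \cite[Section 3.4]{JJF19}, and the others by sorting. Clearly $V(r)\le W(r)$, with equality when $r\ge\log(ep)$.

The first term of \eqref{eq:W} is at most $\sqrt k\,a_r$. So is the third, because $\bar\alpha^{(r)}_l\le\sqrt k\,a_r2^{-(l-1)/2}$ and $d\log(el/d)\le l\le2^{l-1}$. Hence
\begin{align}\label{eq:crude}
W(r)\le3a_r\sqrt{k\log\frac{ep}{k\vee r}}\qquad(r\le p).
\end{align}

We also need a rule for discarding columns. Let $I_m=\{j\in[k]:2^m\le j<2^{m+1}\}$. Rank the blocks $I_m$ by decreasing $\alpha^{(r)}_m$, with ties broken in a fixed way. Call a block {\em late} if its rank $l$ satisfies $\log(el/(d\vee r))>t$. Define
\begin{align}\label{eq:J}
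J_{r,t}=\Bigl\{j\in[p]:\ \log\frac{ej}{k\vee r}>t\Bigr\}\ \cup\ \bigl\{j\ge r:\ j\text{ lies in a late block}\bigr\},
\end{align}
where the second set is omitted if $d=1$. The set $J_{r,t}$ is empty when $t\ge\log(ep)$.

\section{Geometry of the Doubly-sparse Norms}
\subsection{A Dyadic Representation}
On dyadic scales, the dual norm behaves like the Euclidean norm of the $d$ largest entries. This is the source of the third term in \eqref{eq:W}.

\begin{lemma}[Dyadic Representation]\label{lem:dyadic}
The following statements hold.
\begin{enumerate}
\item[(i)] If $g$ is supported on $[k]$ and $Y_m=2^{m/4}\norm{g_{I_m}}_4$, then $\norm{g}^\star\le11\norm{Y}_{(d)}$.
\item[(ii)] Let $d\ge2$. Put $A_m=\{j:2^{m-1}<j\le2^m\}$ for $0\le m\le\log_2k$, and $U\theta=\sum_m\theta_m|A_m|^{-1/2}\mathbf 1_{A_m}$. Then $\norm{U\theta}\le\sqrt2\norm{\theta}_2$ for every $d$-sparse $\theta$.
\item[(iii)] If $d\ge2$, then $\frac12\norm{\alpha^{(r)}}_{(d)}\le\norm{a^{(r)}}^\star\le11\norm{\alpha^{(r)}}_{(d)}$.
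\item[(iv)] $\norm{a_{J_{r,r}}}^\star\le11V(r)/\sqrt r$.
\end{enumerate}
\end{lemma}

\subsection{Cubes in the Image of the Norm Ball}
The next lemma supplies the hard designs. It shows that the width of a profile is always witnessed by a cube.

\begin{lemma}[Cubes]\label{lem:cube}
Let $r\ge1$ be an integer and $t\in\{r,\infty\}$. There are an integer $N$ with $r/2\le N\le r\vee(t\wedge\log_2(2p))$, and a matrix $Z\in\R^{N\times p}$ with $\norm{Z_j}_2\le a_j$ for all $j$, such that
\[
Z\Bc\supseteq\frac{W_t(r)}{18N}\,[-1,1]^N.
\]
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:geometry}.

\section{Prediction Error Bound for Regularized Least-Squares}
The usual analysis requires $\lambda$ to dominate $\norm{X^\sT\epsilon}^\star/n$. It is enough for $\epsilon$ to be close to a vector with that property.

For the second part of the next lemma, let $\varphi$ be the {\em relative diameter} at $\bs$ \cite[Definition 5.2]{JJF19}. This is the Hausdorff distance between the dual unit ball and $\partial\norm{\bs}$. The corresponding restricted eigenvalue condition, with constant $\kappa>0$, is
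\begin{align}\label{eq:RE}
\frac1n\norm{Xv}_2^2\ge\kappa\norm{v}_2^2\quad\text{whenever}\quad\norm{v}\le2\varphi\norm{v}_2.
\end{align}

\begin{lemma}[Oracle Inequality]\label{lem:oracle}
Let $w\in\R^n$ satisfy $4\norm{X^\sT w}^\star\le n\lambda$, and put $D=\norm{\epsilon-w}_2/\sqrt n$. For every $\beta\in\R^p$,
\[
\frac1n\norm{X(\hb-\bs)}_2^2\le\frac1n\norm{X(\beta-\bs)}_2^2+3\lambda\norm{\beta}+D^2.
\]
If \eqref{eq:RE} holds, then also
$\frac1n\norm{X(\hb-\bs)}_2^2+\frac\lambda2\norm{\hb-\bs}\le(D+\lambda\varphi/\sqrt\kappa)^2$.
\end{lemma}

\subsection{Bounds on the Regularization Parameter}
We use two published facts about $z\sim N(0,I_n)$.
\begin{itemize}
\item {\em Gaussian concentration} \cite[Theorem 5.6]{BLM13}. If $f$ is $L$-Lipschitz and $x>0$, then each of the events $f(z)-\E f(z)\ge x$ and $f(z)-\E f(z)\le-x$ has probability at most $e^{-x^2/(2L^2)}$.
\item {\em The Gaussian correlation inequality} \cite{R14,LM17}. If $A,B\subseteq\R^n$ are closed, convex and symmetric about the origin, then $\Pp(z\in A\cap B)\ge\Pp(z\in A)\,\Pp(z\in B)$.
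\end{itemize}

\begin{lemma}[Small Balls]\label{lem:small}
There is a universal constant $C_0$ with the following property. Let $r\ge1$ be an integer and $t\in[1,\infty]$. Let $g\in\R^p$ be a linear function of $z$ such that $\E g_j^2\le a_j^2$ for all $j$, and $g_j=0$ whenever $j<r$ or $j\in J_{r,t}$. Then
\[
\Pp\bigl(\norm{g}^\star\le C_0W_t(r)\bigr)\ge e^{-Cr}.
\]
\end{lemma}
Lemmas~\ref{lem:oracle} and~\ref{lem:small} are proved in Appendix~\ref{app:prediction}. We now turn the small-ball estimate into a bound on the distance from the noise to the set
\[
K_{r,t}=\bigl\{w\in\R^n:\ \norm{(X^\sT w)_{J_{r,t}^c}}^\star\le C_0\sigma\sqrt n\,W_t(r)\bigr\}.
\]
We treat two such sets at once, as this will be needed to choose $r$ from the data.

\begin{proposition}\label{prop:dist}
Assume \eqref{eq:profile}. There is a universal constant $C_1\ge4$ such that, for all integers $r,r'\ge1$, all $t,t'\in[1,\infty]$ and all $x>0$,
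\[
\Pp\bigl(\dist^2(\epsilon,K_{r,t}\cap K_{r',t'})>C_1\sigma^2(r+r'+x)\bigr)\le e^{-x}.
\]
\end{proposition}
\begin{proof}
Write $\epsilon=\Sigma^{1/2}z$. Let $P$ be the orthogonal projector onto the orthogonal complement of $\{\Sigma^{1/2}X_j:j<r\vee r'\}$, and put $g=X^\sT\Sigma^{1/2}Pz/(\sigma\sqrt n)$. Then $\E g_j^2\le a_j^2$, and $g_j=0$ for $j<r\vee r'$. Apply Lemma~\ref{lem:small} to $g_{J_{r,t}^c}$ and to $g_{J_{r',t'}^c}$. By the correlation inequality, the set
\[
A=\{\zeta\in\R^n:\ \Sigma^{1/2}P\zeta\in K_{r,t}\cap K_{r',t'}\}
\]
satisfies $\Pp(z\in A)\ge e^{-C(r+r')}$.

The function $f=\dist(\cdot,A)$ is $1$-Lipschitz and vanishes on $A$. Concentration gives $\Pp(z\in A)\le e^{-(\E f)^2/2}$, so $\E f\lesssim\sqrt{r+r'}$. If $\zeta$ is the point of $A$ nearest to $z$, then
\[
\norm{\epsilon-\Sigma^{1/2}P\zeta}_2\le\sigma\bigl(f(z)+\norm{(I-P)z}_2\bigr).
\]
The expression in parentheses is $2$-Lipschitz in $z$. Its mean is $\lesssim\sqrt{r+r'}$, since $I-P$ has rank less than $r\vee r'$. A second application of concentration proves the claim.
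\end{proof}

\subsection{Existing Approaches}\label{sec:existing}
For normalized columns, the minimax rate over the $\ell_1$ ball is given in \cite{T03,RT11}; see also \cite{RWY11}. Bellec \cite{B19} attains it with constrained least-squares, by bounding a localized Gaussian width. These results correspond to $k=d=1$ and a constant profile in Theorem~\ref{thm:minimax}. The $k$-support norm is analyzed in \cite{AFS12,CCB14}. The threshold of order $\sigma a_1\sqrt{k\log(ep/k)/n}$, which is \eqref{eq:crude} at $r=1$, already follows from the order-statistic bounds in \cite{BLT18}. Order statistics with unequal weights are studied in \cite{GLSW02}.

Bellec and Tsybakov \cite{BT17} use concentration to show that the usual event on the dual norm need only have probability $1/2$. Proposition~\ref{prop:dist} allows probability $e^{-Cr}$. The passage from small balls to Euclidean enlargements is classical in Gaussian analysis \cite{KL93}. For Lasso, smaller regularization parameters are obtained from entropy conditions in \cite{GL13}, and from projecting out a set of columns in \cite{DHL17}. The projector $P$ above follows the latter idea. The two lower bounds on the risk in Theorem~\ref{thm:converse} are instances of the phenomena that Bellec \cite{B18} calls the large signal bias and the noise barrier.

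For a general convex constraint, local Gaussian widths characterize the risk of least-squares \cite{C14}, and local entropy characterizes the minimax risk \cite{N23}. These two risks can have different orders \cite{C14}. Neykov \cite{N26} gives near-optimal estimators over symmetric norm balls in the sequence model and for well-conditioned random designs. To our knowledge, these works do not evaluate either risk over all designs with a prescribed profile.

\section{Doubly-Sparse Regularization; Sharp Statistical Bounds}
\subsection{Prediction Error}
Let $\phi_\star=\max_{\beta\in\Bc}\norm{\Sigma^{1/2}X\beta}_2^2/n$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:profile}, let $0<p_0<1/2$, and let $\hb$ be any solution of \eqref{eq:est}. Each of the following holds with probability at least $1-p_0$.
\begin{enumerate}
\item[(i)] If $\lambda\ge\lambda_0:=C\bigl(\sigma W(1)+\sqrt{\phi_\star\log(1/p_0)}\bigr)/\sqrt n$, then
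\[
\frac1n\norm{X(\hb-\bs)}_2^2\le3\lambda\norm{\bs}.
\]
\item[(ii)] If $r\ge1$ is an integer and $\lambda\ge C\sigma W(r)/\sqrt n$, then
\[
\frac1n\norm{X(\hb-\bs)}_2^2\le\min_\beta\Bigl\{\frac1n\norm{X(\beta-\bs)}_2^2+3\lambda\norm{\beta}\Bigr\}+\frac{C\sigma^2(r+\log(1/p_0))}{n}.
\]
\item[(iii)] If $\lambda$ is as in (ii) and \eqref{eq:RE} holds, then
\[
\frac1n\norm{X(\hb-\bs)}_2^2+\frac\lambda2\norm{\hb-\bs}\le\frac{2\lambda^2\varphi^2}{\kappa}+\frac{C\sigma^2(r+\log(1/p_0))}{n}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The function $F(z)=\norm{X^\sT\Sigma^{1/2}z}^\star/\sqrt n$ is $\sqrt{\phi_\star}$-Lipschitz. Lemma~\ref{lem:small}, with $r=1$ and $t=\infty$, gives $\Pp(F\le C_0\sigma W(1))\ge e^{-C}$. The lower tail in Gaussian concentration then forces
\begin{align}\label{eq:meanF}
\E F\le C_0\sigma W(1)+C\sqrt{\phi_\star}.
\end{align}
By the upper tail, $4\norm{X^\sT\epsilon}^\star\le n\lambda_0$ with probability at least $1-p_0$. Lemma~\ref{lem:oracle} with $w=\epsilon$ and $\beta=\bs$ proves (i).

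For (ii) and (iii), let $w$ be the projection of $\epsilon$ onto $K_{r,\infty}$. Since $J_{r,\infty}$ is empty, Lemma~\ref{lem:oracle} applies as soon as $\lambda\ge4C_0\sigma W(r)/\sqrt n$. Proposition~\ref{prop:dist} supplies the bound on $D^2$.
\end{proof}

\begin{remark}[Comparison with \eqref{eq:phi}]\label{rem:compare}
Choose $a$ with equality in \eqref{eq:profile}. Taking singletons for $J$ shows that $\sigma^2a_1^2\le\phi_0\wedge\phi_1$. Clearly $\phi_\star\le\phi_1$.

We also have $\phi_\star\le2d\phi_0$. Indeed, the $k$ largest entries of a unit vector $\beta\in\Sc_{k,d}$ can be split into exactly $d$ nonempty groups of constant magnitude, each of size at most $k-d+1$. Splitting by sign writes $\beta=\sum_ib_i\mathbf 1_{G_i}$ with at most $2d$ disjoint groups. Therefore $\norm{\Sigma^{1/2}X\beta}_2\le\sum_i|b_i|\sqrt{n\phi_0|G_i|}\le\sqrt{2dn\phi_0}$.

Together with \eqref{eq:crude}, these bounds give
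\[
\lambda_0^2\lesssim\frac{\sigma^2a_1^2k\log(ep/k)+\min(d\phi_0,\phi_1)\log(1/p_0)}{n}\lesssim\phi^2.
\]
Thus (i) implies \cite[Theorem 8.1]{JJF19} for every $X$ and $\Sigma$, up to the numerical constant in the threshold. For identical columns, $\min(d\phi_0,\phi_1)=k\sigma^2a_1^2$, so for fixed $p_0$ the threshold improves by a factor of order at least $\sqrt k$.
\end{remark}

For the rest of this section, let $\Sigma=\sigma^2I_n$, and let $\mathcal X(a)$ be the set of $n\times p$ designs satisfying \eqref{eq:profile}. For $R>0$, the worst-case risk of \eqref{eq:est} is
\[
\mathcal E(\lambda,R)=\sup_{X\in\mathcal X(a)}\ \sup_{\norm{\bs}\le R}\ \frac1n\E\norm{X(\hb-\bs)}_2^2.
\]
Note that $\norm{X\beta}_2\le\sqrt n\,\norm{a}^\star\norm{\beta}$. Taking $\beta\in\{\bs,0\}$ in Theorem~\ref{thm:main}(ii) and integrating the tail gives
\begin{align}\label{eq:upperE}
\mathcal E(\lambda,R)\le\min\bigl\{3\lambda R,(R\norm{a}^\star)^2\bigr\}+\frac{C\sigma^2r}{n}
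\qquad\text{if }\lambda\ge\frac{C\sigma W(r)}{\sqrt n}\text{ or }r\ge n.
\end{align}
The case $r\ge n$ is Lemma~\ref{lem:oracle} with $w=0$. The next theorem shows that both terms and the condition on $\lambda$ are necessary.

\begin{theorem}\label{thm:converse}
Let $n\ge\log_2(2p)$ and $\lambda>0$.
\begin{enumerate}
\item[(i)] $\sup_{X\in\mathcal X(a)}\E\norm{\frac1nX^\sT\epsilon}^\star\asymp\sigma W(1)/\sqrt n$.
\item[(ii)] $\mathcal E(\lambda,R)\ge\frac12\min\{\lambda R,(R\norm{a}^\star)^2\}$.
\item[(iii)] If $r\in[n]$ and $\lambda\le\sigma W(r)/(72\sqrt n)$, then $\mathcal E(\lambda,R)\ge\sigma^2r/(8n)$.
\end{enumerate}
\end{theorem}
Hence \eqref{eq:upperE} describes the worst-case risk at every $\lambda$, up to constant factors in the risk and in $\lambda$, and an additive term of order $\sigma^2/n$.
\begin{proof}
For $r\in[n]$, take $Z$ from Lemma~\ref{lem:cube} with $t=\infty$. It has $N\le n$ rows. Let $X$ be $\sqrt nZ$ padded with zero rows. Then $X\in\mathcal X(a)$, and
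\begin{align}\label{eq:l1}
\norm{X^\sT w}^\star\ge\frac{\sqrt n\,W(r)}{18N}\norm{w_{[N]}}_1\qquad(w\in\R^n).
\end{align}
With $r=1$ and $w=\epsilon$, this gives the lower bound in (i). The upper bound follows from \eqref{eq:meanF}, because $\sqrt{\phi_\star}\le\sigma\norm{a}^\star\le\sigma W(1)$.

For (iii), take $\bs=0$. Optimality gives $\norm{X^\sT(\epsilon-X\hb)}^\star\le n\lambda$. By \eqref{eq:l1}, $\norm{(\epsilon-X\hb)_{[N]}}_1\le N\sigma/4$. Consequently
\[
\E\norm{(X\hb)_{[N]}}_1\ge N\sigma\bigl(\sqrt{2/\pi}-1/4\bigr)\ge N\sigma/2.
\]
Cauchy--Schwarz now yields $\E\norm{X\hb}_2^2\ge N\sigma^2/4\ge r\sigma^2/8$.

For (ii), assume $a\ne0$, and put $A=\norm{a}^\star\wedge\sqrt{\lambda/R}$. Let $X$ have first row $\sqrt nA\,a^\sT/\norm{a}^\star$ and all other rows zero. The smallest value of $\norm{\beta}$ subject to $(X\beta)_1=x$ is $|x|/(\sqrt nA)$. Hence $(X\hb)_1$ is obtained by soft-thresholding $y_1$ at $\sqrt n\lambda/A$. Choose $\bs$ of norm $R$ with $(X\bs)_1=\sqrt nRA$. This value is at most the threshold, so $(X\hb)_1\le0$ whenever $\epsilon_1\le0$. The risk is therefore at least $R^2A^2/2$.
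\end{proof}

\subsection{The Minimax Risk}
Let $\mathcal D=\{1,2,4,\ldots\}\cap[1,2n)$. For $r\in\mathcal D$ with $r<n$, put $J_r=J_{r,r}$ and $\lambda_r=C_0\sigma V(r)/\sqrt n$. For the unique $r\in\mathcal D$ with $r\ge n$, put $J_r=\emptyset$ and $\lambda_r=0$. The {\em screened estimator} is
\begin{align}\label{eq:screened}
(\widetilde r,\tb)\in\operatorname*{argmin}_{r\in\mathcal D,\ \beta_{J_r}=0}\ \frac1{2n}\norm{y-X\beta}_2^2+\lambda_r\norm{\beta}+\frac{3C_1\sigma^2r}{n}.
\end{align}
It does not depend on $R$. It is computed by solving $1+\lceil\log_2n\rceil$ instances of \eqref{eq:est}, with the columns in $J_r$ set to zero. The choice of $r$ follows the method of penalized model selection \cite{BM01,MM11}. The lower bound below uses the classical reduction to a hyperrectangle \cite{DLM90}.

\begin{theorem}\label{thm:minimax}
For all $1\le d\le k\le p$, all $n\ge1$, all $\sigma,R>0$ and every profile $a$,
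\[
\sup_{X\in\mathcal X(a)}\ \inf_{\widehat\mu}\ \sup_{\norm{\bs}\le R}\frac1n\E\norm{\widehat\mu-X\bs}_2^2
\ \asymp\ \psi(R):=\max_{r\in[n]}\ \min\Bigl\{\frac{\sigma^2r}{n},\frac{R^2V(r)^2}{r}\Bigr\},
\]
where the infimum is over all estimators. Moreover, for every $X\in\mathcal X(a)$ and all $\norm{\bs}\le R$,
\[
\frac1n\E\norm{X(\tb-\bs)}_2^2\lesssim\psi(R)+\frac{\sigma^2}{n}.
\]
\end{theorem}
\begin{proof}
{\em Lower bound.} Fix $r\in[n]$ and take $Z$ from Lemma~\ref{lem:cube} with $t=r$, so that $r/2\le N\le r$. Let $X$ be $\sqrt nZ$ padded with zero rows. The possible means $X\bs$ include $\{\pm\tau\}^N\times\{0\}^{n-N}$, where $\tau=\sigma\wedge(\sqrt nRV(r)/(18N))$. Under the uniform prior on this set, any guess of the sign of one of the first $N$ coordinates is wrong with probability at least $\Pp(z_1>1)$. The Bayes risk is therefore at least
\[
\frac{cN\tau^2}{n}\gtrsim\min\Bigl\{\frac{\sigma^2r}{n},\frac{R^2V(r)^2}{r}\Bigr\}.
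\]

{\em Risk of the screened estimator.} For $r\in\mathcal D$, let $K_r=\{w:\norm{(X^\sT w)_{J_r^c}}^\star\le n\lambda_r\}$. Fix $r\in\mathcal D$ and $x>0$. With probability at least $1-e^{-x}$,
\begin{align}\label{eq:union}
\dist^2(\epsilon,K_r\cap K_{r'})\le C_1\sigma^2(r+2r'+x)\qquad\text{for all }r'\in\mathcal D.
\end{align}
Indeed, the inequality for a given $r'$ fails with probability at most $e^{-x-r'}$. If $r\vee r'<n$, this is Proposition~\ref{prop:dist}. Otherwise it follows from $0\in K_r\cap K_{r'}$ and concentration of $\norm{\epsilon}_2$.

Let $\beta=\bs_{J_r^c}$, so that $\norm{\beta}\le R$. Write $\Delta=\norm{X(\tb-\bs)}_2$ and $b=\norm{X(\beta-\bs)}_2$. Comparing $(\widetilde r,\tb)$ with $(r,\beta)$ in \eqref{eq:screened} gives
\[
\Delta^2\le b^2+2\langle\epsilon,X(\tb-\beta)\rangle+2n\bigl(\lambda_r\norm{\beta}-\lambda_{\widetilde r}\norm{\tb}\bigr)+6C_1\sigma^2(r-\widetilde r).
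\]
Let $w$ be the point of $K_r\cap K_{\widetilde r}$ nearest to $\epsilon$, and let $\delta=\norm{\epsilon-w}_2$. The support constraints give $\langle w,X(\tb-\beta)\rangle\le n\lambda_{\widetilde r}\norm{\tb}+n\lambda_r\norm{\beta}$. Also,
\[
2\langle\epsilon-w,X(\tb-\beta)\rangle\le2\delta(\Delta+b)\le\Delta^2/2+b^2+3\delta^2.
\]
On the event \eqref{eq:union}, the terms involving $\widetilde r$ cancel, and
\[
\Delta^2/2\le2b^2+4n\lambda_rR+C_1\sigma^2(9r+3x).
\]
If $r<n$, Lemma~\ref{lem:dyadic}(iv) gives $b\le\sqrt nR\norm{a_{J_r}}^\star\le11\sqrt nRV(r)/\sqrt r$. Moreover, $\lambda_rR\lesssim R^2V(r)^2/r+\sigma^2r/n$. Integrating over $x$, we obtain
\[
\frac1n\E\Delta^2\lesssim\frac{R^2V(r)^2}{r}+\frac{\sigma^2r}{n}.
\]
If $r\ge n$, then $b=\lambda_r=0$, and the first term on the right is absent.

{\em Choice of $r$.} Take the smallest $r\in\mathcal D$ such that $r\ge n$ or $R^2V(r)^2/r\le\sigma^2r/n$. The risk of $\tb$ is then $\lesssim\sigma^2r/n$. If $r\ge2$, both conditions fail at $r/2$, so $\psi(R)\ge\sigma^2r/(2n)$. This proves the bound for $\tb$, and hence the minimax upper bound when $\psi(R)\ge\sigma^2/n$. If $\psi(R)<\sigma^2/n$, the term $r=1$ shows that $\psi(R)\ge R^2V(1)^2\ge(R\norm{a}^\star)^2$. The last quantity bounds the risk of the zero estimator.
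\end{proof}

\subsection{Examples}\label{sec:examples}
\paragraph{Normalized Columns.}
Let $a_j=1$ for all $j\in[p]$, and put $L(r)=\log(ep/(k\vee r))$. The bounds preceding \eqref{eq:crude} show that $W_t(r)^2\asymp k(t\wedge L(r))$ for $r\le p$. With $s=R\sqrt{kn}/\sigma$,
\[
\psi(R)\asymp\frac{\sigma^2}{n}\max_{r\le n\wedge p}\min\Bigl\{r,\ s^2,\ \frac{s^2L(r)}{r}\Bigr\}.
\]
For $1\le s\le p$, the first and third entries balance at $r\asymp s\sqrt{L(s)}$, because $L(s)/2\le L(s\sqrt{L(s)})\le L(s)$. The other ranges of $s$ are immediate. Thus
\[
\psi(R)\asymp\min\Bigl\{kR^2,\ \ \sigma R\sqrt{\frac kn\log\Bigl(e+\frac p{k\vee s}\Bigr)},\ \ \frac{\sigma^2(n\wedge p)}{n}\Bigr\}.
\]
For $k=1$ this is the known rate over the $\ell_1$ ball. The rate does not depend on $d$.

\paragraph{Zipf's Law.}
Let $a_j=j^{-1/2}$, as for binary features with frequencies at most $1/j$. For $r\le k$, put $\ell=\log(ek/r)$. Then
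\begin{align}\label{eq:zipf}
W_t(r)^2\asymp\begin{cases}
1,&r\le k,\ d=1,\\[2pt]
(d\wedge\ell)\Bigl(t\wedge\log\bigl(e+\frac{\ell}{d\vee r}\bigr)\Bigr),&r\le k,\ d\ge2,\\[2pt]
k/r,&k<r\le p.
\end{cases}
\end{align}
To see this, note that the second term of \eqref{eq:W} equals $\sqrt{k/(k\vee r)}$. If $r>k$, the other two terms are at most $\sqrt{k/r}$. If $r\le k$ and $d=1$, the first term lies in $[1,2]$. In the remaining case, let $\nu\asymp\ell$ be the number of integers $m\ge0$ with $r/2<2^m\le k$. Then $\bar\alpha^{(r)}_l\asymp1$ for $l\le\nu$, and $\bar\alpha^{(r)}_l\le2^{-(l-\nu)/2}$ for $l>\nu$. By Lemma~\ref{lem:dyadic}(iii), the first term has order $\sqrt{d\wedge\nu}$. If $d\vee r\le\nu$, the square of the third term has order $d(t\wedge\log(e\nu/(d\vee r)))$. Otherwise it is $\lesssim d\,2^{\nu-(d\vee r)}\le d\wedge\nu$.

In particular, $W(1)^2\lesssim\log(ek)$ for every $p$ and $d$. If the first column has norm $\sqrt n$, then \eqref{eq:phi} satisfies $n\phi^2/\sigma^2\ge k\log(ep/k)$. The dependence on the sample size improves as well. For $R\sqrt n\ge\sigma k$ and every $d$, \eqref{eq:zipf} gives
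\[
\psi(R)\asymp\min\Bigl\{\Bigl(\frac{kR^2\sigma^4}{n^2}\Bigr)^{1/3},\ \frac{\sigma^2(n\wedge p)}{n}\Bigr\}.
\]
The first entry decays as $n^{-2/3}$, whereas the bound $3\phi R$ decays at best as $n^{-1/2}$.

\paragraph{When Screening Is Needed.}
For strong signals, \eqref{eq:est} is already optimal:
\[
\inf_\lambda\mathcal E(\lambda,R)\lesssim\psi(R)+\frac{\sigma^2\log(ep)}{n}.
\]
Indeed, let $r$ be the smallest integer $\ge\log(ep)$ such that $r\ge n$ or $R^2V(r)^2/r\le\sigma^2r/n$. Since $V(r)=W(r)$, \eqref{eq:upperE} bounds the infimum by $C\sigma^2r/n$. By minimality, either $r<\log(ep)+1$ or $\psi(R)\ge\sigma^2(r-1)/n$.

For weak signals, \eqref{eq:est} can be suboptimal. Take $k=d=1$, $p$ large, $n\ge\log_2(2p)$ and $\ell=\log(ep)$. Let
\[
a=(1,\ell^{-1/2},\ldots,\ell^{-1/2}),\qquad R=\sigma\sqrt{\ell/n}.
\]
Then $V(r)\le2\sqrt{r/\ell}$ for $r\ge2$, so $\psi(R)\le4\sigma^2/n$. On the other hand, $W(\lceil\sqrt\ell\rceil)\ge1/2$. Apply Theorem~\ref{thm:converse}(iii) if $\lambda\le\sigma/(144\sqrt n)$, and Theorem~\ref{thm:converse}(ii) otherwise. This gives $\mathcal E(\lambda,R)\gtrsim\sqrt{\log p}\;\psi(R)$ for every $\lambda>0$.

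\paragraph{Gain over Lasso.}
The comparison in \cite[Section 8.2]{JJF19} is between two upper bounds. Here we separate the risks themselves. A related failure of Lasso for support recovery with rare features appears in \cite{YB21}.

Let $\sigma=1$ and let $n$ be large. Take as columns $\gamma_1e_1,\ldots,\gamma_1e_{n-1}$, followed by $k$ copies of $\gamma_2e_n$. Let $\bs\in\Sc_{k,1}$ equal $R/\sqrt k$ on the last $k$ coordinates. Then $X\bs=\mu e_n$ with $\mu=\gamma_2R\sqrt k$. Lasso with parameter $\lambda$ soft-thresholds $y_1,\ldots,y_{n-1}$ at $n\lambda/\gamma_1$, and $y_n$ at $n\lambda/\gamma_2$. By considering separately whether or not $n\lambda/\gamma_2\ge\mu$, we see that its risk, for every $\lambda$, is at least
\[
\min\Bigl\{\frac{\mu^2}{2n},\ \frac{n-1}{n}\,\E\bigl(|z_1|-\mu\gamma_2/\gamma_1\bigr)_+^2\Bigr\}.
\]
We compare this with \eqref{eq:upperE} for $d=1$, $r=1$ and $\lambda=CW(1)/\sqrt n$.
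\begin{itemize}
\item Take $k=n^2$, $\gamma_1=1$, $\gamma_2=(2n)^{-1/2}$ and $R=1$. The design obeys the Zipf profile, $\mu^2=n/2$, and $\mu\gamma_2/\gamma_1=1/2$. Lasso has risk at least $c$, while \eqref{eq:est} has risk $O(n^{-1/2})$. Here $\phi\ge1$, so \eqref{eq:phi} does not yield consistency.
\item The preceding example concerns Lasso without standardization. For normalized columns, take $k=n-1$, $\gamma_1=\gamma_2=\sqrt n$ and $R=\sqrt{\log k/(kn)}$. Then $\mu=\sqrt{\log k}$, and the expectation above is $k^{-1/2+o(1)}$. Lasso has risk $\gtrsim(\log k)/n$, while \eqref{eq:est} has risk $\lesssim\sqrt{\log k}/n$.
\end{itemize}

\section{Discussions}
\paragraph{The Role of $d$.}
Restricting the number of distinct magnitudes does not change the worst-case rate for normalized columns. It does change the rate for decaying profiles, as \eqref{eq:zipf} shows. The iterated logarithm there comes from choosing $d$ of about $\log k$ dyadic scales. A similar effect occurs for isotonic signals with few pieces \cite{GHZ20}.

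\paragraph{Scope of the Optimality.}
The upper bounds hold for each design, while the lower bounds concern the hardest design with a given profile. A particular design may allow a faster rate, as in Theorem~\ref{thm:main}(iii). The parameter set is the norm ball, and the minimax risk over its intersection with $\Sc_{k,d}$ may be smaller. The procedures assume Gaussian noise and a known $\sigma$, and the constants have not been optimized.

\appendix
\section{Proofs: Geometry of the Doubly-sparse Norms}\label{app:geometry}
\begin{proof}[Proof of Lemma~\ref{lem:dyadic}]
(i) Let $\beta\in\Sc_{k,d}$ be a Euclidean unit vector, and put $x_m=2^{-m/4}\norm{\beta_{I_m}}_{4/3}$. H\"older's inequality gives $\langle\beta,g\rangle\le\langle x,Y\rangle$ and $x_m\le\norm{\beta_{I_m}}_2$. In particular, $\norm{x}_2\le1$.

Write $|\beta|=\sum_ib_i\mathbf 1_{G_i}$ with at most $d$ disjoint sets, so that $\sum_ib_i^2|G_i|=1$. Summing two geometric series gives
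\[
\sum_{m\ge0}2^{-m/4}(2^m\wedge|G|)^{3/4}\le\Bigl(\frac1{1-2^{-1/2}}+\frac1{1-2^{-1/4}}\Bigr)\sqrt{|G|}\le10\sqrt{|G|}.
\]
Hence $\norm{x}_1\le10\sum_ib_i\sqrt{|G_i|}\le10\sqrt d$. The $d$ largest entries of $Y$ contribute at most $\norm{Y}_{(d)}$ to $\langle x,Y\rangle$. The others contribute at most $10\sqrt d\,\bar Y_d\le10\norm{Y}_{(d)}$.

(ii) The map $U$ is a Euclidean isometry, and $U\theta$ is supported on $[k]$. If $\theta$ is $(d-1)$-sparse, then $U\theta$ has at most $d$ magnitudes, zero included. In that case $U\theta\in\Sc_{k,d}$ and $\norm{U\theta}\le\norm{\theta}_2$. For $d\ge2$, a $d$-sparse vector is the sum of two $(d-1)$-sparse vectors with disjoint supports. The claim follows.

(iii) We have $2|A_m|\ge2^m$, so $(U^\sT a^{(r)})_m\ge\alpha^{(r)}_m/\sqrt2$. The lower bound follows from (ii) by duality. For the upper bound, the dual norm of $a^{(r)}$ equals that of $a^{(r)}_{[k]}$. Apply (i) to the latter vector, for which $Y_m\le\alpha^{(r)}_m$.

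(iv) On the first set in \eqref{eq:J}, with $t=r$, we have $a_j\le H_{k\vee r,r}(a)/\sqrt r$. This set contributes at most $\sqrt k\,H_{k\vee r,r}(a)/\sqrt r$ to the dual norm. On the second set, apply (i). Every late block satisfies $Y_m\le\alpha^{(r)}_m\le H_{d\vee r,r}(\bar\alpha^{(r)})/\sqrt r$, and $Y_m=0$ for the other blocks. This set contributes at most $11\sqrt d\,H_{d\vee r,r}(\bar\alpha^{(r)})/\sqrt r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
If $W_t(r)=0$, take $N=r$ and $Z=0$. Otherwise, it suffices to construct, for each positive term $Q$ in \eqref{eq:W}, a design whose image of $\Bc$ contains $\frac{Q}{6N}[-1,1]^N$.

{\em First term.} Here $r\le p$. Choose a nonnegative nonincreasing $b\in\Bc$ with $\langle b,a^{(r)}\rangle=\norm{a^{(r)}}^\star$. Averaging the first $r$ entries of $b$ preserves these properties. We may thus assume that the nonincreasing sequence $x_j=b_ja^{(r)}_j$ has $x_1=x_r$.

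Take $N=r$ and $Z_j=a^{(r)}_je_i$, where $i\in[r]$ and $i\equiv j\pmod r$. The sums $S_i=\sum_{l\ge0}x_{i+lr}$ satisfy $S_1\ge\cdots\ge S_r$ and $S_1\le x_r+S_r\le2S_r$. Their total is $\norm{a^{(r)}}^\star$, so $S_r\ge\norm{a^{(r)}}^\star/(2r)$. Multiplying $b$ by a number in $[-1,1]$ on each residue class keeps it in $\Bc$. Hence $Z\Bc\supseteq[-S_r,S_r]^r$.

{\em An auxiliary construction.} Let $u\ge0$ be nonincreasing, of length at most $p$. Let $s\ge1$ be an integer, put $q=s\vee r$, and suppose that $H_{q,t}(u)>0$ is attained at $j\ge q$. Define
\[
L=t\wedge\bigl(1+\lfloor\log_2(j/q)\rfloor\bigr),\qquad T=1\vee\lfloor r/L\rfloor,\qquad M=\lfloor q/T\rfloor,\qquad N=TL.
\]
Then $r/2\le N\le r\vee L$, so $N$ lies in the required range. Also $M\ge q/(2T)$ and $2L\ge t\wedge\log(ej/q)$.

Split the $N$ rows into $T$ groups of size $L$. For each group and each sign vector in $\{\pm1\}^L$ with first entry $+1$, create $M$ identical columns. These equal $u_j/\sqrt L$ times the sign vector on that group and vanish elsewhere. There are $TM2^{L-1}\le j$ such columns, each of norm $u_j$. Padding with zero columns gives a matrix $Z'$ with $\norm{Z'_i}_2\le u_i$ for all $i$.

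Fix $\eta\in\{\pm1\}^N$. In each group, take the $M$ columns that match $\eta$ up to sign, and give them the coefficient $\sqrt s/q$ with that sign. At most $q$ coefficients are nonzero and $q\ge s$, so the coefficient vector lies in $\mathcal P_s$. Its image is $\eta$ multiplied by
\[
\frac{M\sqrt s\,u_j}{q\sqrt L}\ge\frac{\sqrt{sL}\,u_j}{2N}\ge\frac{\sqrt s\,H_{q,t}(u)}{3N}.
\]
By convexity,
\begin{align}\label{eq:aux}
Z'\mathcal P_s\supseteq\frac{\sqrt s\,H_{q,t}(u)}{3N}[-1,1]^N.
\end{align}

{\em Second term.} Apply \eqref{eq:aux} with $u=a$ and $s=k$, and use $\mathcal P_k\subseteq\Bc$.

{\em Third term.} Apply \eqref{eq:aux} with $u=\bar\alpha^{(r)}$ and $s=d$. Reindex the columns so that $\norm{Z'_m}_2\le\alpha^{(r)}_m$. For $j\in A_m$, set $Z_j=Z'_m/\sqrt{2|A_m|}$, and set all remaining columns to zero. Then $\norm{Z_j}_2\le a_{2^m}\le a_j$ for $j\in A_m$, and $ZU=Z'/\sqrt2$. Lemma~\ref{lem:dyadic}(ii) gives $U\mathcal P_d\subseteq\sqrt2\Bc$. Therefore $Z\Bc\supseteq\frac12Z'\mathcal P_d$, as required.
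\end{proof}

\section{Proofs: Prediction Error}\label{app:prediction}
\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Put $v=\hb-\beta$. The optimality condition for \eqref{eq:est} gives $\langle y-X\hb,Xv\rangle\ge n\lambda(\norm{\hb}-\norm{\beta})$. Equivalently,
\begin{align}\label{eq:basic}
\norm{X(\hb-\bs)}_2^2-\norm{X(\beta-\bs)}_2^2\le2\langle\epsilon,Xv\rangle-\norm{Xv}_2^2+2n\lambda(\norm{\beta}-\norm{\hb}).
\end{align}
We have $2\langle w,Xv\rangle\le n\lambda(\norm{\beta}+\norm{\hb})$ and $2\langle\epsilon-w,Xv\rangle-\norm{Xv}_2^2\le nD^2$. This proves the first claim.

For the second, take $\beta=\bs$ and put $\Delta=\norm{Xv}_2/\sqrt n$. As in \cite[Lemma 5.3]{JJF19}, choose $h$ in the dual ball with $\langle h,v\rangle=\norm{v}$, and a subgradient at $\bs$ within distance $\varphi$ of $h$. This shows that $\norm{\hb}-\norm{\bs}\ge\norm{v}-\varphi\norm{v}_2$. Since $\langle w,Xv\rangle\le n\lambda\norm{v}/4$, \eqref{eq:basic} yields
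\[
\Delta^2+\frac\lambda4\norm{v}\le D\Delta+\lambda\Bigl(\varphi\norm{v}_2-\frac12\norm{v}\Bigr).
\]
The last term is negative outside the cone in \eqref{eq:RE}, and at most $\lambda\varphi\Delta/\sqrt\kappa$ inside it. In both cases the right side is at most $\Delta^2/2+(D+\lambda\varphi/\sqrt\kappa)^2/2$.
\end{proof}

The next lemma will be applied twice, first to coordinates and then to dyadic blocks.

\begin{lemma}\label{lem:order}
Let $u\ge0$ be a finite nonincreasing sequence. Let $Y_j$ be seminorms of $z\sim N(0,I_n)$ such that $\Pp(Y_j>xu_j)\le2e^{-x^2/8}$ for all $x\ge0$. For all integers $s,r\ge1$,
\[
\Pp\Bigl(\norm{Y}_{(s)}\le C\bigl(\norm{u}_{(s)}+\sqrt s\,H_{s\vee r,\infty}(u)\bigr)\Bigr)\ge e^{-2r}.
\]
\end{lemma}
\begin{proof}
Put $q=s\vee r$ and $h=H_{q,\infty}(u)$. Define $\tau_j=4u_j$ for $j<q$, and $\tau_j=4h$ for $j\ge q$. Then $\norm{\tau}_{(s)}\le4(\norm{u}_{(s)}+\sqrt s\,h)$. Since $\tau_j\ge4u_j\sqrt{\log(e(j\vee q)/q)}$, we have, for all $x\ge0$,
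\[
\Pp(Y_j>\tau_j+xu_j)\le\pi_je^{-x^2/8},\qquad\pi_j=2e^{-2}\bigl(1\wedge(q/j)\bigr)^2.
\]
Note that $\pi_j\le1/2$ and $\sum_j\pi_j\le q$.

If $r\ge s$, then $q=r$. The correlation inequality gives
\[
\Pp(Y_j\le\tau_j\text{ for all }j)\ge\prod_j(1-\pi_j)\ge e^{-2r}.
\]
If $r<s$, then $q=s$ and $u_j\le h$ for $j\ge s$. Integrating the tails gives
\[
\E\norm{(Y-\tau)_+}_2^2\le8\sum_j\pi_ju_j^2\le8\bigl(\norm{u}_{(s)}^2+sh^2\bigr).
\]
Since $\norm{Y}_{(s)}\le\norm{\tau}_{(s)}+\norm{(Y-\tau)_+}_2$, Markov's inequality gives the required bound with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Write $g=g'+g''$ with $g'=g_{[k]}$. By the correlation inequality, it suffices to prove the estimate for $g'$ and $g''$ separately.

Put $q=k\vee r$. The coordinates $g''_j$ vanish when $j<q$ and when $\log(ej/q)>t$. Apply Lemma~\ref{lem:order} with
\[
Y_j=|g''_j|,\qquad u_j=a_{j\vee q}\,\mathbf 1\{\log(ej/q)\le t\},\qquad s=k.
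\]
We have $H_{q,\infty}(u)\le H_{q,t}(a)$ and $\norm{u}_{(k)}\le\sqrt k\,a_q\le\sqrt k\,H_{q,t}(a)$. Hence $\norm{g''}^\star\le\norm{g''}_{(k)}\lesssim W_t(r)$ with probability at least $e^{-2r}$.

If $d=1$, then $\E\norm{g'}^\star=k^{-1/2}\sum_{j\le k}\E|g_j|\le\norm{a^{(r)}}^\star$, and Markov's inequality suffices.

If $d\ge2$, put $Y_m=2^{m/4}\norm{g_{I_m}}_4$. For $j\in I_m$, the standard deviation of $g_j$ is at most $a_{2^m\vee r}$. Thus $Y_m$ is an $\alpha^{(r)}_m$-Lipschitz seminorm of $z$, and $\E Y_m\le3^{1/4}\alpha^{(r)}_m$. By concentration and the inequality $(x-\mu)_+^2\ge x^2/4-\mu^2/3$ for $x,\mu\ge0$,
\[
\Pp(Y_m>x\alpha^{(r)}_m)\le e^{\sqrt3/6}e^{-x^2/8}\le2e^{-x^2/8}.
\]
Moreover, $Y_m=0$ on every late block. Order the blocks by rank, and apply Lemma~\ref{lem:order} with $s=d$ and $u_l=\bar\alpha^{(r)}_l\,\mathbf 1\{\log(el/(d\vee r))\le t\}$. With probability at least $e^{-2r}$,
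\[
\norm{g'}^\star\le11\norm{Y}_{(d)}\lesssim\norm{\alpha^{(r)}}_{(d)}+\sqrt d\,H_{d\vee r,t}(\bar\alpha^{(r)})\lesssim W_t(r).
\]
The first and last inequalities are parts (i) and (iii) of Lemma~\ref{lem:dyadic}.
\end{proof}

\end{document}
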